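# Online Learning with Matrix Costs: Optimal Factors for Spectral and Schatten Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learning with matrix costs (OLMC). In each round the learner picks an action and incurs a positive semidefinite $d\times d$ matrix chosen by an adversary. Its $\alpha$-regret is the norm of its cumulative matrix minus $\alpha$ times that of the best fixed distribution over actions. For diagonal matrices, sublinear $\alpha$-regret under the spectral norm is known to be possible with $\alpha=\Theta(\log d)$. We prove that for general matrices the optimal factor is
$$(1+o(1))\,\frac{\ln^2 d}{\pi^2},$$
under both full-information and bandit feedback. For the Schatten $p$-norm, the optimal dimension-free factor is $(4/\pi^2+o(1))p^2$ as $p\to\infty$. Every unitarily invariant norm admits the factor $O(\log^2 d)$. The factor $(1+o(1))\ln^2 d/\pi^2$ is also optimal for adversarial bandits with a spectral knapsack constraint when the benchmark value is known. All our algorithms take polynomial time per round.

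## 1 Introduction

Many sequential decisions are judged by a norm of an accumulated cost. The standard model is Online Learning with Vector Costs (OLVC), due to Kesselheim and Singla [17]. For adversarial costs in $[0,1]^d$ and the $\ell_p$-norm, they showed that the learner can come within a factor $\Theta(\min\{p,\log d\})$ of the best fixed distribution, and that this order is optimal.

Often the accumulated object is a matrix. Examples are the covariance of a sum of independent errors and the Laplacian of a growing network. The worst coordinate is then replaced by the worst direction, that is, by the largest eigenvalue. We call the resulting problem Online Learning with Matrix Costs (OLMC).

Passing from vectors to matrices often costs nothing in online learning. Matrix exponential weights has the regret bound of Hedge [1, 22], and further examples are known [18]. In a COLT open problem, Warmuth [23] asked when there is such a "free matrix lunch". We settle this question for global costs. To our knowledge, the optimal factor for matrix costs had not been determined, even in order of magnitude.

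The difficulty is a loss of monotonicity. Algorithms for OLVC charge each coordinate a price, such as the exponential of its load. Their analysis relies on the fact that prices grow, so that the comparator can be charged at the final prices. The matrix exponential does not preserve the semidefinite order, and neither does any power above one.

We first show that this obstacle is inherent. For the spectral norm, linear $\alpha$-regret is unavoidable when $\alpha<\ln^2((d+1)/2)/\pi^2$. We then match the leading constant. Our algorithm does not compute its price matrix from the cumulative cost. After incurring $A$, it replaces the price $G$ by $G+\eta G^{1/2}AG^{1/2}$, so the price grows by construction. A resolvent inequality bounds the cumulative cost along any such path. The algorithm does not need to know the optimal value.

Variants of this update handle other objectives. The table compares the factors. Bounds with explicit constants are optimal up to a factor $1+o(1)$.

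| Objective | Vector costs | Matrix costs (this paper) |
|---|---|---|
| Largest coordinate or eigenvalue | $\Theta(\log d)$ [17] | $\ln^2 d/\pi^2$ |
| $p$-norm, dimension-free | $\Theta(p)$ [17] | $4p^2/\pi^2$ |
| Any symmetric or unitarily invariant norm | $O(\log d)$, for load balancing [7] | $O(\log^2 d)$ |
| Knapsack with known benchmark value | $O(\log d)$ [17] | $\ln^2 d/\pi^2$ |

Thus there is no free matrix lunch for adversarial global costs. For the spectral and Schatten norms, noncommutativity squares the order of the optimal factor.

### 1.1 Related Work

Global costs were introduced by Even-Dar et al. [10]. Kesselheim, Molinaro, and Singla [16] extended OLVC to symmetric norms. Chen, Im, and Sirri [7] obtained the factor $O(\log d)$ for online load balancing under these norms, using a norm-dependent transformation of the loads. Section 4.2 also uses norm-dependent scales. We take from [17] the scheme of passing priced costs to a scalar learner, and from [11, 17] the Lagrangian treatment of knapsacks.

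Elad, Kale, and Naor [9] studied online covering semidefinite programs with a linear objective. Eghbali, Saunderson, and Fazel [8] used operator monotonicity for the online maximization of concave trace functions. Neither work minimizes a norm of the accumulated matrix.

The closest mathematical precedent is the noncommutative Doob inequality of Junge [12]. Junge and Xu [13, 14] showed that the best constant in its dual form has order $p^2$. Their lower estimate rests on the triangular truncation of the Hilbert matrix [19], and our lower bound turns that example into a game. Minimax arguments relate competitive ratios to martingale inequalities [15], so these works suggest the order $p^2$. They do not provide an efficient learner for matrix costs or the leading constants, and our upper bounds do not use them.

## 2 Preliminaries

All matrices are real and $d\ge2$. We write $\preceq$ for the semidefinite order, $\langle X,Y\rangle=\operatorname{tr}(XY)$ for symmetric $X,Y$, and $X+s$ for $X+sI$. The Schatten norm $\|X\|_p$ is the $\ell_p$-norm of the singular values, so $\|X\|_\infty$ is the spectral norm. A unitarily invariant norm $N$ is a symmetric gauge function of the singular values. Its dual is denoted by $N_*$.

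We use the following standard facts [4].

- **(F1)** The maps $X\mapsto -X^{-1}$ and $X\mapsto X^\theta$, for $0<\theta\le1$, preserve $\preceq$ on positive definite matrices.
- **(F2)** If $\psi$ is convex and continuously differentiable, then $X\mapsto\operatorname{tr}\psi(X)$ is convex with gradient $\psi'(X)$.
- **(F3)** If $P$ is an orthogonal projection of rank $k$, then $\langle P,X\rangle$ is at most the sum of the $k$ largest eigenvalues of $X$. If $X,Y\succeq0$ and each such sum for $X$ is at most the corresponding sum for $Y$, then $N(X)\le N(Y)$. In particular, this holds when $0\preceq X\preceq Y$.
- **(F4)** For $X\succ0$ and $0<\gamma<1$,
$$X^{-\gamma}=\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{-\gamma}(X+s)^{-1}ds,\qquad \log X=\int_0^\infty\big[(1+s)^{-1}I-(X+s)^{-1}\big]ds .$$

### 2.1 The OLMC Model

There are $m$ actions and $T$ rounds. In round $t$, the environment fixes matrices $0\preceq C_t(a)\preceq I$ for $a\in[m]$. These may depend on the past. For a distribution $x\in\Delta_m$, let $C_t(x)=\sum_a x_aC_t(a)$. The learner chooses $x_t\in\Delta_m$ without seeing $C_t$.

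- With *full information*, it incurs $A_t=C_t(x_t)$ and observes $C_t$.
- With *bandit feedback*, it draws $a_t\sim x_t$, incurs $A_t=C_t(a_t)$, and observes only $A_t$.

For a unitarily invariant norm $N$, define
$$\mathrm{ALG}_T=N\Big(\sum_{t=1}^TA_t\Big),\qquad \mathrm{OPT}_T=\min_{x\in\Delta_m}N\Big(\sum_{t=1}^TC_t(x)\Big),$$
and let $x^\star$ attain the minimum. The $\alpha$-regret is $\mathrm{ALG}_T-\alpha\,\mathrm{OPT}_T$.

A factor $\alpha$ is *achievable* if, for every $m$, some learner has expected $\alpha$-regret at most $o(T)$, uniformly over environments. We write $\alpha^\star(d,p)$ for the infimum of the achievable factors for $\|\cdot\|_p$. All our bounds on $\alpha^\star$ hold for both kinds of feedback.

## 3 The Spectral Norm

### 3.1 Lower Bound on $\alpha$-Regret

The adversary reveals hidden signs one at a time. The comparator knows all the signs and pays for a matrix $H$. The learner pays at least for the triangular part of $H$, whose norm can be much larger.

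**Theorem 1.** *Let $H$ be a nonzero $d\times d$ matrix with $\|H\|_\infty\le1$, and let $U$ be its strictly upper triangular part. For $T=nd$, there is a random oblivious environment with $2^d$ actions such that, for every learner and every unitarily invariant norm $N$,*
$$\mathrm{OPT}_T\le n\,N(HH^\top),\qquad \mathbb E[\mathrm{ALG}_T]\ge n\,N(UU^\top).$$
*This holds even if the learner sees $C_t$ before acting. In particular, $\alpha^\star(d,p)\ge\|U\|_{2p}^2/\|H\|_{2p}^2$.*

*Proof.* The actions are the vectors $a\in\{\pm1\}^d$. Draw $\varepsilon\in\{\pm1\}^d$ uniformly, and split the rounds into $d$ blocks of length $n$. In block $k$, set $C_t(a)=z_k(a)z_k(a)^\top$, where
$$z_k(a)_i=\begin{cases}H_{ik}\,\varepsilon_i,& i<k,\\ H_{ik}\,a_i,& i\ge k.\end{cases}$$
The columns of $H$ have length at most one, so $0\preceq C_t(a)\preceq I$.

Let $D=\operatorname{diag}(\varepsilon)$. The action $a=\varepsilon$ has cumulative cost $nDHH^\top D$. This proves the bound on $\mathrm{OPT}_T$.

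Now fix a round $t$ in block $k$, and let $a_t\sim x_t$. With full information, this draw is made only for the analysis. The costs up to block $k$ involve only $\varepsilon_1,\dots,\varepsilon_{k-1}$, so $(\varepsilon_k,\dots,\varepsilon_d)$ is independent of $a_t$. The $i$-th entry of $Dz_k(a_t)$ equals $H_{ik}$ for $i<k$ and $H_{ik}\varepsilon_ia_{t,i}$ for $i\ge k$. Writing $u_k$ for the $k$-th column of $U$, we get
$$\mathbb E[Dz_k(a_t)\mid a_t]=u_k. \tag{1}$$
Covariance matrices are positive semidefinite, so $\mathbb E[DA_tD]\succeq u_ku_k^\top$. Invariance of $N$, Jensen's inequality, and (F3) give
$$\mathbb E[\mathrm{ALG}_T]=\mathbb E\,N\Big(\sum_tDA_tD\Big)\ge N\Big(n\sum_ku_ku_k^\top\Big)=n\,N(UU^\top).$$
Hence every $\alpha<N(UU^\top)/N(HH^\top)$ leads to linear expected $\alpha$-regret. ∎

**Corollary 1.** $\alpha^\star(d,\infty)\ge\pi^{-2}\ln^2\frac{d+1}{2}$.

*Proof.* Let $H_{ik}=1/(\pi(k-i))$ for $i\ne k$, and $H_{ii}=0$. Hilbert's inequality states that $\|H\|_\infty\le1$. On the other hand,
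$$\|U\|_\infty\ge\frac{\mathbf 1^\top U\mathbf 1}{d}=\frac1{\pi d}\sum_{j=1}^{d-1}\frac{d-j}{j}=\frac1\pi\sum_{j=2}^d\frac1j\ge\frac1\pi\ln\frac{d+1}2 .\qquad∎$$

### 3.2 Increasing Price Matrices

All our upper bounds use the following inequality. Its right-hand side telescopes along an increasing sequence of matrices.

**Lemma 1.** *If $M\succ0$ and $0\preceq D\preceq\eta M$, then*
$$M^{-1}DM^{-1}\preceq(1+\eta)\big[M^{-1}-(M+D)^{-1}\big].$$

*Proof.* The eigenvalues of $X=M^{-1/2}DM^{-1/2}$ lie in $[0,\eta]$. Hence $X\preceq(1+\eta)[I-(I+X)^{-1}]$. Multiply on both sides by $M^{-1/2}$. ∎

The next lemma bounds the cumulative cost in terms of the movement of the prices.

**Lemma 2.** *Let $0<\gamma\le1/2$. For $t\in[T]$, let $G_t\succeq I$, $0\preceq A_t\preceq I$, and $0<\eta_t\le\bar\eta$. Put $G_t^+=G_t+\eta_tG_t^\gamma A_tG_t^\gamma$. For an orthogonal projection $P$, define*
$$E_P(s)=\sum_{t=1}^T\frac1{\eta_t}\big\langle P,\,(G_t+s)^{-1}-(G_t^++s)^{-1}\big\rangle\ \ge0 .$$
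*Then*
$$\Big\langle P,\sum_tA_t\Big\rangle^{1/2}\le\sqrt{1+\bar\eta}\;\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{-\gamma}\sqrt{E_P(s)}\,ds .$$

*Proof.* Let $D_t=G_t^+-G_t$. Since $A_t=\eta_t^{-1}G_t^{-\gamma}D_tG_t^{-\gamma}$, the left-hand side equals
$$\Big(\sum_t\eta_t^{-1}\big\|D_t^{1/2}G_t^{-\gamma}P\big\|_2^2\Big)^{1/2}.$$
This is the Euclidean norm of a $T$-tuple of matrices. Insert the formula (F4) for $G_t^{-\gamma}$ and move the norm inside the integral. The expression is then at most
$$\frac{\sin\pi\gamma}{\pi}\int_0^\infty s^{-\gamma}\Big(\sum_t\eta_t^{-1}\big\langle P,(G_t+s)^{-1}D_t(G_t+s)^{-1}\big\rangle\Big)^{1/2}ds .$$
We have $D_t\preceq\bar\eta G_t^{2\gamma}\preceq\bar\eta(G_t+s)$. Apply Lemma 1 with $M=G_t+s$. ∎

### 3.3 Reduction to a Surrogate Problem

Our algorithms take their actions from a scalar learner $\mathcal L$, which receives surrogate losses $f_t\in[0,1]^m$. They restart $\mathcal L$ from time to time. A *phase* is a maximal interval of rounds without a restart. Let $R_T\ge0$ be the largest realized regret of $\mathcal L$ in a single phase, or zero if all these regrets are negative.

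With full information, $\mathcal L$ is Hedge tuned for horizon $T$ [6]. This gives $R_T\le\sqrt{(T/2)\ln m}$.

With bandit feedback, $\mathcal L$ is Exp3.P. Against an adaptive adversary, its regret over $T$ rounds is $O(\sqrt{Tm\ln(m/\zeta)})$ with probability at least $1-\zeta$ [2, 5]. Pad each phase to length $T$ with zero losses. A union bound over at most $T$ phases, with $\zeta=T^{-2}$, gives $\mathbb E[R_T]=O(\sqrt{Tm\ln(mT)})$.

Fix $\delta\in(0,1/2]$ and set
$$\kappa=d\,(2/\delta)^{1/\delta},\qquad M_\delta=\frac{1+\delta}{\pi^2}\Big(\ln2\kappa+\frac4{\sqrt\delta}\Big)^2,\qquad\alpha_\delta=\frac{M_\delta}{(1-\delta)^2}.$$

**Algorithm 1 (Increasing Prices).** Start with $G_1=I$ and $\eta_1=\delta$. In round $t$:

1. Play the choice of $\mathcal L$ and incur $A_t$.
2. Give $\mathcal L$ the available feedback on $f_t(a)=\langle G_t,C_t(a)\rangle/\kappa$.
3. Set $G_t^+=G_t+\eta_tG_t^{1/2}A_tG_t^{1/2}$.
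4. If $\operatorname{tr}G_t^+\le\kappa$, set $G_{t+1}=G_t^+$ and $\eta_{t+1}=\eta_t$.
5. Otherwise the phase is *complete*. Set $G_{t+1}=(G_t^+)^{1-\delta}$ and $\eta_{t+1}=(1-\delta)\eta_t$, and restart $\mathcal L$.

The algorithm maintains $G_t\succeq I$ and $\operatorname{tr}G_t\le\kappa$, and every phase starts with trace at most $\delta\kappa$. To check this, note that $d\le\delta\kappa$, and that $\operatorname{tr}G_t\le\kappa$ implies $\operatorname{tr}G_t^+\le2\kappa$. In step 5, Jensen's inequality then gives
$$\operatorname{tr}G_{t+1}\le d\,(2\kappa/d)^{1-\delta}\le2\kappa\,(\kappa/d)^{-\delta}=\delta\kappa .$$
In particular, $f_t\in[0,1]^m$.

**Lemma 3.** *For any initial rate $\eta_1\in(0,\delta]$, Algorithm 1 satisfies $\|\sum_tA_t\|_\infty\le M_\delta/\eta_T$.*

*Proof.* Let $P$ project onto a top eigenvector of $\sum_tA_t$, and write $E=E_P$. We bound $E$ in two ways.

First, steps 4 and 5 both ensure $\eta_{t+1}^{-1}\log G_{t+1}=\eta_t^{-1}\log G_t^+$. By (F4) and $\log G_1=0$,
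$$\int_0^\infty E(s)\,ds=\sum_t\frac{\langle P,\log G_t^+-\log G_t\rangle}{\eta_t}=\frac{\langle P,\log G_T^+\rangle}{\eta_T}\le\frac{\ln2\kappa}{\eta_T}. \tag{2}$$

Second, the terms of $E(s)$ telescope within each phase. A phase with rate $\eta$ contributes at most
$$\frac1\eta\Big(\frac1{1+s}-\frac1{2\kappa+s}\Big)\le\frac1\eta\min\Big\{1,\frac{2\kappa}{s^2}\Big\}.$$
The reciprocal rates of the phases form a geometric sequence with sum at most $1/(\delta\eta_T)$. Hence
$$E(s)\le\frac{\min\{1,2\kappa/s^2\}}{\delta\eta_T}. \tag{3}$$

By (3), the integrals of $\sqrt{E(s)/s}$ over $(0,1)$ and over $(2\kappa,\infty)$ are each at most $2/\sqrt{\delta\eta_T}$. By Cauchy–Schwarz and (2), the integral over $[1,2\kappa]$ is at most $\ln(2\kappa)/\sqrt{\eta_T}$. Now apply Lemma 2 with $\gamma=1/2$ and $\bar\eta=\delta$. ∎

**Lemma 4.** *If a phase with rate $\eta$ is complete, then $(1-\delta)/\eta\le\mathrm{OPT}_T+R_T$.*

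*Proof.* Let $J$ be the set of rounds in the phase, and let $G$ be the matrix $G_t^+$ of its last round. Then $\operatorname{tr}G>\kappa$, and $G_t\preceq G$ for all $t\in J$. The trace starts at no more than $\delta\kappa$ and grows by $\eta\langle G_t,A_t\rangle$ in round $t$. Therefore
$$\frac{(1-\delta)\operatorname{tr}G}{\eta}\le\sum_{t\in J}\langle G_t,A_t\rangle\le\sum_{t\in J}\langle G_t,C_t(x^\star)\rangle+\kappa R_T\le\Big\langle G,\sum_{t=1}^TC_t(x^\star)\Big\rangle+\kappa R_T .$$
The right-hand side is at most $(\mathrm{OPT}_T+R_T)\operatorname{tr}G$. ∎

**Theorem 2.** *For the spectral norm, every run of Algorithm 1 satisfies*
$$\mathrm{ALG}_T\le\alpha_\delta\,(\mathrm{OPT}_T+R_T+1/\delta).$$
*Consequently, as $d\to\infty$,*
$$\alpha^\star(d,\infty)=\Big(1+O\Big(\frac{\ln\ln d}{\sqrt{\ln d}}\Big)\Big)\frac{\ln^2d}{\pi^2}.$$

*Proof.* Either $\eta_T=\delta$, or the phase preceding the one that contains round $T$ was completed with rate $\eta_T/(1-\delta)$. By Lemma 4,
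$$\frac1{\eta_T}\le\max\Big\{\frac1\delta,\ \frac{\mathrm{OPT}_T+R_T}{(1-\delta)^2}\Big\}.$$
Lemma 3 gives the first claim. For the second, take $\delta=\min\{1/2,(\ln d)^{-1/2}\}$ and use Corollary 1. ∎

A round requires $O(md^2+d^3)$ arithmetic operations and at most two eigendecompositions.

## 4 Other Norms

### 4.1 Schatten Norms

For finite $p$, we use an exponent $\gamma$ slightly below $1/2$ in the price update. This removes the dimension from the factor.

**Theorem 3.** *Let $2<p<\infty$ and $q=p/(p-1)$. For the Schatten $p$-norm, there is a polynomial-time algorithm with*
$$\mathrm{ALG}_T\le q^5\Big(\frac{2p}\pi+1\Big)^2\Big(\mathrm{OPT}_T+d^{1/p}(4R_T+p)\Big).$$

Appendix A.1 contains the proof. Choosing $H$ in Theorem 1 to be a suitable Toeplitz matrix shows that the leading constant is optimal.

**Theorem 4.** *For $2<p<\infty$,*
$$\frac{4p^2}{\pi^2}\le\sup_d\alpha^\star(d,p)\le\frac{4p^2}{\pi^2}+O(p).$$
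*Moreover, $\alpha^\star(d,p)=\Theta(\min\{p,\ln d\}^2)$, uniformly over $d\ge2$ and $p>2$.*

Appendix A.2 contains the proof.

### 4.2 Unitarily Invariant Norms

Up to a constant, no unitarily invariant norm is harder than the spectral norm.

**Theorem 5.** *Let $N$ be a unitarily invariant norm, scaled so that rank-one projections have norm one. Given the norms of the projections of ranks $1,\dots,d$, a polynomial-time algorithm achieves*
$$\mathrm{ALG}_T\le O(\log^2d)\,\big(\mathrm{OPT}_T+N(I)(R_T+1)\big),$$
*where the implied constant is absolute.*

Appendix A.3 contains the proof.

## 5 Bandits with a Matrix Knapsack

Now each action also has a reward $r_t(a)\in[0,1]$, observed together with its cost. A null action has zero reward and zero cost. The environment is oblivious. The learner maximizes its total reward subject to $\|\sum_tA_t\|_\infty\le B$.

Following [11, 17], the benchmark $V^\star$ is the largest value of $\sum_{t\le\tau}r_t(x)$ over all $x\in\Delta_m$ and $\tau\le T$ with $\|\sum_{t\le\tau}C_t(x)\|_\infty\le B$.

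**Theorem 6.**

*(a) Suppose that $B\ge M_\delta/\delta$ and that the learner knows a number $0<V\le V^\star$. With bandit feedback, it can always respect the budget and earn expected reward at least*
$$\frac V{\alpha_\delta}-O\Big(\Big(1+\frac VB\Big)\sqrt{Tm\ln(mT)}\Big).$$

*(b) For every multiple $T$ of $d$, there is a random instance with $B=T/d$ and $V^\star=T$ on which every learner that respects the budget earns expected reward at most $(1+o(1))\pi^2T/\ln^2d$. Here $o(1)$ depends only on $d$, and the bound holds with full information.*

Appendix A.4 contains the proof. On the instances in (b), the additive term in (a) is $o(T)$. Hence the optimal factor is again $(1+o(1))\ln^2d/\pi^2$ when $V^\star$ is known.

## 6 Conclusion and Future Work

We determined the optimal factors for adversarial matrix costs under the spectral and Schatten norms, including their leading constants. Our lower bounds use $2^d$ actions. Whether polynomially many actions already force a factor of order $\log^2d$ remains open. It would also be interesting to determine the optimal factor for each individual unitarily invariant norm, and for matrix knapsacks when $V^\star$ is unknown.

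## References

1. S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC, 2007.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
3. F. Avram. On bilinear forms in Gaussian random variables and Toeplitz matrices. Probab. Theory Related Fields, 1988.
4. R. Bhatia. *Matrix Analysis*. Springer, 1997.
5. S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. Found. Trends Mach. Learn., 2012.
6. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
7. Q. Chen, S. Im, S. Sirri. Online load balancing under symmetric norms. arXiv:2612.37579, 2026.
8. R. Eghbali, J. Saunderson, M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312, 2018.
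9. N. Elad, S. Kale, J. Naor. Online semidefinite programming. ICALP, 2016.
10. E. Even-Dar, R. Kleinberg, S. Mannor, Y. Mansour. Online learning for global cost functions. COLT, 2009.
11. N. Immorlica, K. A. Sankararaman, R. E. Schapire, A. Slivkins. Adversarial bandits with knapsacks. J. ACM, 2022.
12. M. Junge. Doob's inequality for non-commutative martingales. J. Reine Angew. Math., 2002.
13. M. Junge, Q. Xu. On the best constants in some non-commutative martingale inequalities. Bull. London Math. Soc., 2005.
14. M. Junge, Q. Xu. Noncommutative maximal ergodic theorems. J. Amer. Math. Soc., 2007.
15. T. Kesselheim, M. Molinaro, K. Patton, S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
16. T. Kesselheim, M. Molinaro, S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. SODA, 2023.
17. T. Kesselheim, S. Singla. Online learning with vector costs and bandits with knapsacks. COLT, 2020.
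18. W. M. Koolen, W. Kotłowski, M. K. Warmuth. Learning eigenvectors for free. NIPS, 2011.
19. S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. Studia Math., 1970.
20. S. V. Parter. On the distribution of the singular values of Toeplitz matrices. Linear Algebra Appl., 1986.
21. S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. Studia Math., 1972.
22. K. Tsuda, G. Rätsch, M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. J. Mach. Learn. Res., 2005.
23. M. K. Warmuth. When is there a free matrix lunch? COLT, 2007.

## A Omitted Proofs

### A.1 Proof of Theorem 3

Set $\theta=q-1=1/(p-1)$, $\gamma=(1-\theta)/2$, and $\eta=1/p$. Note that $0<\theta<1$ and $1+\eta\le q$. Start with $G_1=I$ and update
$$G_{t+1}=G_t+\eta\,G_t^\gamma A_tG_t^\gamma .$$
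Let $b_t$ be the smallest power of two that is at least $\operatorname{tr}G_t$. Run $\mathcal L$ on $f_t(a)=\langle G_t,C_t(a)\rangle/b_t$, and restart it whenever $b_t$ changes. Write $G=G_{T+1}$ and $Z=\|G\|_q$.

*The final price.* We have $G_{t+1}\preceq(1+\eta)G_t$, so $G_{t+1}^\theta\preceq q\,G_t^\theta$ by (F1). Since $\theta+2\gamma=1$, (F2) gives
$$\operatorname{tr}G_{t+1}^q-\operatorname{tr}G_t^q\le q\,\langle G_{t+1}^\theta,G_{t+1}-G_t\rangle\le q^2\eta\,\langle G_t,A_t\rangle .$$
The distinct values of $b_t$ sum to at most $4\operatorname{tr}G\le4d^{1/p}Z$. Using $G_t\preceq G$ and Hölder's inequality, we obtain
$$\sum_t\langle G_t,A_t\rangle\le Z\,(\mathrm{OPT}_T+4d^{1/p}R_T).$$
Sum the trace increments and divide by $Z\ge d^{1/q}$. This yields
$$Z^\theta\le d^{1/p}+q^2\eta\,(\mathrm{OPT}_T+4d^{1/p}R_T). \tag{4}$$

*The cumulative cost.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$, and let $\mu_1\ge\dots\ge\mu_d$ be those of $\sum_tA_t$. Let $P$ project onto the top $k$ eigenvectors of $\sum_tA_t$. The sum defining $E_P$ telescopes, and (F3) gives
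$$E_P(s)\le\frac1\eta\big\langle P,\,s^{-1}I-(G+s)^{-1}\big\rangle\le\frac1{\eta s}\sum_{i\le k}\frac{\lambda_i}{\lambda_i+s}.$$

For $y_1\ge\dots\ge y_k\ge0$, we have
$$\Big(\sum_{i\le k}y_i^2\Big)^{1/2}\le\sum_{i\le k}(\sqrt i-\sqrt{i-1})\,y_i .$$
This follows from the triangle inequality after writing $y$ as a nonnegative combination of indicator vectors of prefixes. We use it with $y_i=\sqrt{\lambda_i/(\lambda_i+s)}$.

Substituting $s=\lambda x$ and splitting the integral at $x=1$ gives
$$\frac{\sin\pi\gamma}\pi\int_0^\infty s^{-\gamma-1/2}\sqrt{\frac\lambda{\lambda+s}}\,ds\le\frac{\sin\pi\gamma}\pi\Big(\frac2\theta+\frac1\gamma\Big)\lambda^{\theta/2}\le c\,\lambda^{\theta/2},\qquad c=\frac{2p}\pi+1 .$$
Put $v_i=\lambda_i^{\theta/2}$. Since $k\mu_k\le\langle P,\sum_tA_t\rangle$, Lemma 2 now yields
$$\sqrt{\mu_k}\le c\sqrt{\frac q\eta}\,\sum_{i\le k}\frac{\sqrt i-\sqrt{i-1}}{\sqrt k}\,v_i=c\sqrt{\frac q\eta}\int_0^1\frac{v_{\lceil kx\rceil}}{2\sqrt x}\,dx .$$

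For fixed $x$, at most $i/x$ indices $k$ satisfy $\lceil kx\rceil\le i$. As $v$ is nonincreasing, the vector $(v_{\lceil kx\rceil})_{k\le d}$ has $\ell_{2p}$-norm at most $x^{-1/(2p)}\|v\|_{2p}$. Moreover,
$$\int_0^1\tfrac12x^{-1/2-1/(2p)}dx=q,\qquad\|v\|_{2p}^2=Z^\theta .$$
Minkowski's inequality therefore gives $\mathrm{ALG}_T\le c^2q^3Z^\theta/\eta$. Combine this with (4). ∎

### A.2 Proof of Theorem 4

The upper bound on the supremum follows from Theorem 3.

For the lower bound, let $r=2p$. For a continuous function $g$ on the unit circle, let $T_d(g)$ be the $d\times d$ matrix whose $(i,k)$ entry is the Fourier coefficient $\hat g(k-i)$. The Avram–Parter theorem [3, 20] states in particular that
$$d^{-1}\|T_d(g)\|_r^r\longrightarrow\|g\|_{L^r}^r\qquad(d\to\infty),$$
where the circle carries normalized measure.

We use test functions of the kind familiar from sharp inequalities for conjugate functions [21]. For $0<\rho<1$, let
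$$F(z)=(1-\rho z)^{-1/r},\qquad f=F-\overline F .$$
The Taylor coefficients of $F$ are real and $F(0)=1$. Thus $T_d(f)$ is real, and its strictly upper triangular part is $T_d(F-1)$.

On the circle, $\operatorname{Re}(1-\rho z)>0$. Hence $|\arg F|\le\pi/(2r)$, and $|f|\le(\pi/r)|F|$. Apply Theorem 1 to a scalar multiple of $T_d(f)$ and let $d\to\infty$. We get
$$\sup_d\sqrt{\alpha^\star(d,p)}\ge\frac{\|F-1\|_{L^r}}{\|f\|_{L^r}}\ge\frac r\pi\Big(1-\frac1{\|F\|_{L^r}}\Big).$$
As $\rho\uparrow1$, the mean of $|F|^r=|1-\rho z|^{-1}$ tends to infinity. This proves the lower bound $4p^2/\pi^2$.

We turn to the uniform estimate. If $p\le\ln d$, Theorem 3 gives the factor $O(p^2)$. If $p>\ln d$, then $\|X\|_\infty\le\|X\|_p\le e\|X\|_\infty$, and Theorem 2 gives $O(\ln^2d)$.

Conversely, let $d'=\min\{d,\lfloor e^p\rfloor\}\ge2$. Take the matrix $H$ of Corollary 1 in dimension $d'$ and pad it with zeros. Then
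$$\|H\|_{2p}^2\le(d')^{1/p}\le e,\qquad\|U\|_{2p}\ge\frac1\pi\ln\frac{d'+1}2 .$$
Theorem 1 gives $\alpha^\star(d,p)=\Omega(\min\{p,\ln d\}^2)$. ∎

### A.3 Proof of Theorem 5

*Scales.* For $n\in[d]$, let $\varphi(n)$ be the norm of a projection of rank $n$. By averaging over permutations of its eigenvectors, the dual norm of this projection is $n/\varphi(n)$. For real $n\in(0,1)$, set $\varphi(n)=1$.

On the set $\mathcal N=(0,1)\cup[d]$, the function $\varphi$ is nondecreasing and $\sigma(n)=\varphi(n)/n$ is nonincreasing. For $n\in\mathcal N$ and $0\preceq Q\preceq I$, we have
$$N(Q)\le\varphi(n)\Big(1+\frac{\operatorname{tr}Q}n\Big),\qquad N_*(Q)\le\frac1{\sigma(n)}\Big(1+\frac{\operatorname{tr}Q}n\Big). \tag{5}$$
For integer $n$, use (F3) to compare $Q/(1+\operatorname{tr}Q/n)$ with a projection of rank $n$. For $n<1$, use that both norms of $Q$ are at most $\operatorname{tr}Q$.

Let $K$ be the least positive integer with $2^K\ge2d(K+1)$, and let $L=K+1=O(\log d)$. Set $n_0=d$. Let $n_{k+1}$ be the largest $n\in\mathcal N$ with $\sigma(n)\ge2\sigma(n_k)$, and write $\sigma_k=\sigma(n_k)$. Since $\sigma(n)\le2\sigma(n+1)$ for integers $n<d$,
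$$2\sigma_k\le\sigma_{k+1}\le4\sigma_k .$$
Also $\sigma_K\ge2^K/d\ge2L>1$, so $n_K=1/\sigma_K\le1/(2L)$.

*Algorithm.* Each phase has a parameter $\Gamma$, initially $64\varphi(d)$. For $k=0,\dots,K$, define
$$\tau_k=\frac\Gamma{\varphi(n_k)},\qquad w_k=\tau_k\sigma_k^2,\qquad Q_k(x)=\frac x{x+w_k},\qquad h_k(x)=\frac{\sqrt{\tau_kw_k}}{x+w_k}.$$
Then $\tau_k\ge64$, and $w_k$ increases with $k$. Put
$$h=\sum_kh_k,\qquad g=\sigma_0+\sum_k\sigma_kQ_k,\qquad\psi=\sum_k\frac{Q_k}{n_k}.$$

A phase starts with $W=0$. In round $t$, use the price $G_t=g(W)$ and the surrogate loss $\langle G_t,C_t(a)\rangle/(3L\varphi(d))$. Then replace $W$ by $W+D_t$, where $D_t=h(W)^{-1}A_th(W)^{-1}$. If now $\operatorname{tr}\psi(W)>L$, the phase is complete. In that case, double $\Gamma$ and restart.

At the start of every round, $\operatorname{tr}\psi(W)\le L$. This has two consequences.

- We have $\operatorname{tr}Q_K(W)\le Ln_K\le1/2$, so $W\preceq w_KI$.
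- By (5) and $N_*(\sigma_0I)=1$, we have $N_*(G_t)\le1+2L\le3L$. Thus the surrogate losses lie in $[0,1]$.

By (F1), the prices increase within each phase.

*Two scalar inequalities.* We claim that for $0\le x\le w_K$,
$$h(x)^{-2}\le x+w_0,\qquad\Gamma\psi'(x)\le40\,g(x)h(x)^2. \tag{6}$$
Let $j$ be the least index with $x\le w_j$. Then $h(x)\ge h_j(x)\ge1/(2\sigma_j)$.

If $j=0$, then $w_0\ge64\sigma_0^2$ and $g(x)\ge\sigma_0$. If $j\ge1$, then $x>w_{j-1}\ge4\sigma_j^2$ and $g(x)\ge\sigma_{j-1}/2\ge\sigma_j/8$. In both cases the first inequality of (6) holds, and $\sigma_j\le8g(x)$.

For the second inequality, note that $\Gamma\psi'=\sum_k\sigma_kh_k^2$ and $h_k^2\le\sigma_k^{-2}$. Hence
$$\Gamma\psi'(x)\le\sigma_jh(x)^2+\sum_{k>j}\frac1{\sigma_k}\le\sigma_jh(x)^2+\frac1{\sigma_j}\le5\sigma_jh(x)^2\le40\,g(x)h(x)^2 .$$

*Complete phases.* The function $\psi$ is concave. By (F2) and (6), round $t$ increases $\operatorname{tr}\psi(W)$ by at most
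$$\langle\psi'(W),D_t\rangle\le\frac{40}\Gamma\langle G_t,A_t\rangle .$$
Sum over a complete phase, and charge the comparator at the last price of the phase. This gives
$$\Gamma L\le40\cdot3L\,(\mathrm{OPT}_T+\varphi(d)R_T).$$
So the parameter of the last phase is at most $240\,(\mathrm{OPT}_T+\varphi(d)(R_T+1))$.

*The cost of a phase.* By (6), $D_t\preceq h(W)^{-2}\preceq W+w_k$ for every $k$. Cauchy–Schwarz and Lemma 1 with $\eta=1$ give
$$A_t=h(W)D_th(W)\preceq L\sum_kh_k(W)D_th_k(W)\preceq2L\sum_k\tau_k\big[Q_k(W+D_t)-Q_k(W)\big].$$
Sum this over all rounds of a phase except the last. The result is at most $2L\sum_k\tau_kQ_k(W)$ for a matrix $W$ with $\operatorname{tr}\psi(W)\le L$. By (5), its norm is at most $4L^2\Gamma$. The last round adds at most $\varphi(d)\le\Gamma$.

Each phase therefore costs at most $5L^2\Gamma$. Since $\Gamma$ doubles between phases and $\varphi(d)=N(I)$,
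$$\mathrm{ALG}_T\le2400L^2\big(\mathrm{OPT}_T+N(I)(R_T+1)\big).\qquad∎$$

### A.4 Proof of Theorem 6

*(a)* Run the price update of Algorithm 1 with the rate $\eta=M_\delta/B\le\delta$. Let $\tau_0$ be the first round with $\operatorname{tr}G_t^+>\kappa$, or $\infty$ if there is none. After round $\tau_0$, play only the null action. Lemma 3 does not depend on how the actions are chosen, so $\|\sum_tA_t\|_\infty\le M_\delta/\eta=B$.

Up to round $\tau_0$, let $\mathcal L$ maximize the gains
$$g_t(a)=r_t(a)-\lambda\langle G_t,C_t(a)\rangle,\qquad\lambda=\frac{(1-\delta)V}{\kappa B}.$$
These lie in $[-V/B,1]$, and we rescale them to losses in $[0,1]$.

Let $(x^\star,\tau^\star)$ attain $V^\star$. The environment is oblivious, so $\nu=\min\{\tau_0,\tau^\star\}$ is a stopping time. Let $R'$ be the regret of $\mathcal L$ for the gains $g_t$ over the first $\nu$ rounds. Padding as in Section 3.3 gives
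$$\mathbb E[R']\le O\big((1+V/B)\sqrt{Tm\ln(mT)}\big).$$

If $\tau_0<\tau^\star$, compare with the null action. The reward is at least
$$\lambda\sum_{t\le\tau_0}\langle G_t,A_t\rangle-R'\ge\frac{\lambda(\kappa-d)}\eta-R'\ge\frac V{\alpha_\delta}-R'.$$

If $\tau^\star\le\tau_0$, compare with $x^\star$. Since $G_t\preceq G_{\tau^\star}$ for $t\le\tau^\star$ and $\operatorname{tr}G_{\tau^\star}\le\kappa$, the reward is at least
$$V^\star-\lambda\kappa B-R'\ge\delta V-R'.$$
Finally, $\alpha_\delta\ge16/(\pi^2\delta)>1/\delta$. So the reward is at least $V/\alpha_\delta-R'$ in both cases.

*(b)* Use the environment of Theorem 1 with the matrix of Corollary 1. Give each sign vector reward one, add the null action, and set $B=n=T/d$. The action $\varepsilon$ is feasible for all $T$ rounds, so $V^\star=T$.

Let $m_k$ be the expected reward of the learner in block $k$. We evaluate the cumulative cost in the unit direction $D\mathbf 1/\sqrt d$. Equation (1) holds for every non-null action, and $\mathbf 1^\top u_k\ge(\ln k)/\pi$. Jensen's inequality gives
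$$\frac Td=B\ge\frac1d\,\mathbb E\Big[\mathbf 1^\top D\Big(\sum_tA_t\Big)D\mathbf 1\Big]\ge\frac1{\pi^2d}\sum_km_k\ln^2k .$$
The blocks with $k\le d/\ln^3d$ yield reward at most $T/\ln^3d$. For large $d$, the displayed inequality bounds the reward of the remaining blocks by $\pi^2T/(\ln d-3\ln\ln d)^2$. The sum of these two bounds is $(1+o(1))\pi^2T/\ln^2d$. ∎
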